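# Randomized Planning for Continuous State and Action MDPs: Concentrability Sets the Degree in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for continuous MDPs usually rest on two hypotheses: the transition laws have density at most $C$ with respect to some distribution, and a given function class approximates the value functions. We remove the second hypothesis and determine what this costs. Let $H$ be the effective horizon, and let the MDP be Lipschitz in a $d$-dimensional action. For every $\eta>0$, the algorithm `RANDPLAN` finds an $\epsilon$-optimal action with $(2CH)^{O(C\log 2C)}\epsilon^{-(d+2+\eta)}$ simulator calls. It needs no regularity in the state, no density evaluations and no access to the dominating distribution. We also prove that every algorithm needs $\Omega\big((H/C)^{C-2}(H/\epsilon)^{d+2}\big)$ calls. Concentrability alone therefore makes planning polynomial in the horizon, and the degree of the polynomial is $\widetilde\Theta(C)$.

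## 1 Introduction

Simulation-based dynamic programming on continuous spaces is commonly analyzed under the condition $P(\cdot|x,u)\le C\mu$, known as uniformly stochastic transitions or pushforward concentrability [15, 1]. The resulting bounds contain an approximation error that depends on the chosen function class. Sharma, Jain and Hegde [19] sought to eliminate this error with networks whose hidden layers are random and frozen. Their Theorem 1 assumes only compactness, bounded rewards, Lipschitz dependence on the action and concentrability. It has no approximation term and no dependence on the state dimension.

Their proof discards the approximation term on the ground that the underlying kernel space is dense. This step is not justified: the coefficients of their classes are bounded in advance, while the MDP may vary arbitrarily with the state. If the best action is an independent coin flip on each of very many cells, a finite training set says nothing about most cells. Under these assumptions, a policy must be allowed to call the simulator at the state where it acts. The question behind [19] then remains: *does concentrability alone make long-horizon planning tractable?*

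For general MDPs, sparse sampling is independent of the state space but exponential in $H$, and this is unavoidable [9]. Multilevel methods are polynomial in $1/\epsilon$, with a degree that grows with $H$ [2]. With Lipschitz, nonexpansive dynamics in state dimension $d_X$, the complexity is $(H/\epsilon)^{\Theta(\min\{d_X,H\})}$ [3]; see also [25] on the effect of noise. Rust's random grid [17] and its successors [4, 12] avoid the exponential growth by reweighting shared samples, which requires evaluating transition densities. The sample-based results under concentrability that we know of assume a value or policy class of bounded complexity [24, 14, 10, 13]. In the episodic lower bounds of [10, 13], $\mu$ changes with the time step. Here, as in [15, 19], one $\mu$ serves for all times.

We keep the architecture of [19], with frozen features and a fitted last layer, but our features are randomized computations that call the simulator. The last layer serves as a control variate inside a short lookahead. Whenever it does this poorly, the function that it failed to predict becomes a new feature.

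Several ingredients have precedents:

- We draw on adaptive and soft aggregation [5, 21], Bellman-error features [16], deflation of slow modes [20, 11] and determining modes [6].
- Our potential function is an entropy increment, as in [23].
- Our estimators are nested multilevel Monte Carlo [8, 7, 22, 2].
- Sekhari et al. [18] obtained bounds of the form $H^{\Theta(\mathrm{rank})}$ for search over a finite policy class in low-rank MDPs. Lemma 5 is an infinite-rank counterpart of their extrapolation from short trajectories, and our hard instance adapts their slowly advancing combination lock.

The paper makes three contributions. First, it gives a planner that is polynomial in $H$ for every fixed $C$ and uses only the simulator interface of [9]. To our knowledge, this was not known even for two actions. Second, it shows that the degree in $H$ is $C$, up to a factor $O(\log C)$. This separates samples from densities, since with densities the cost is polynomial in $C$ and $H$ jointly [12]. Third, it shows that the optimal exponent of $1/\epsilon$ is $d+2$, as for a single decision.

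Section 2 sets up the problem. Section 3 gives the algorithm and both theorems, and Section 4 analyzes the algorithm. Section 5 describes the hard instance. The remaining proofs are in the appendix.

## 2 Preliminaries

Let $(\mathcal X,\mathcal U,P,r,\gamma)$ be a discounted MDP with optimal value functions $V^*,Q^*$, and put $H=1/(1-\gamma)$. For bounded measurable $f$, write
$$P_uf(x)=\int f(y)P(dy|x,u),\qquad Mf=\sup_uP_uf,\qquad Gf=\sup_u\{r(\cdot,u)+\gamma P_uf\}.$$
Then $GV^*=V^*$ and, pointwise,
$$|Gf-Gf'|\le\gamma\sup_u|P_u(f-f')|.\tag{1}$$

A *call* at $(x,u)$ returns $r(x,u)$ and an independent draw from $P(\cdot|x,u)$. The planner receives a state $x_0$. It may make calls at $x_0$ and at states returned by earlier calls.

**Assumption 1 (Regularity of MDP).** $\mathcal X$ is a standard Borel space, $r$ and $P$ are measurable in the state, and $0\le r\le1$.

**Assumption 2 (Lipschitz continuity).** For every $\rho\in(0,1]$, the planner knows a set $\mathcal U_\rho$ of at most $A\rho^{-d}$ actions and a rounding map $u\mapsto[u]_\rho\in\mathcal U_\rho$ such that, for all $x$, $u$ and bounded $f$,
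$$|r(x,u)-r(x,[u]_\rho)|\le\rho,\qquad |P_uf(x)-P_{[u]_\rho}f(x)|\le\rho\|f\|_\infty .$$

This follows from the Lipschitz conditions of [19] when $\mathcal U\subset\mathbb R^d$ is compact. A finite action set satisfies it with $d=0$ and $A=|\mathcal U|$. It also reduces the suprema over actions to countable ones, so they are measurable.

**Assumption 3 (Stochastic transitions).** There is a probability measure $\mu$ with $P(\cdot|x,u)\le C\mu$ for all $(x,u)$. The planner knows $C$, but nothing about $\mu$.

Fix $\eta\in(0,1]$ and put $p=d+2+\eta/3$. Constants in $O(\cdot)$ depend only on $A,d,\eta$. We write $\nu(f)=\int f\,d\nu$ and $\|f\|_{1,\nu}=\nu(|f|)$. The map $\mathrm{clip}_\beta$ is the projection onto $[-\beta,\beta]$.

Our function space is built from features $e_1,\dots,e_m:\mathcal X\to[-1,1]$. For $\sigma\in\{\pm1\}^m$, let
$$\phi_\sigma(x)=\prod_{i=1}^m\frac{1+\sigma_ie_i(x)}2 .$$
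These functions are nonnegative and sum to one. They give the law of a random code of $x$ whose bits are independent with means $e_i(x)$. A *last layer* is a function $\sum_\sigma w_\sigma\phi_\sigma$. For a distribution $\nu$, define
$$\Pi f=\sum_\sigma\frac{\nu(\phi_\sigma f)}{\nu(\phi_\sigma)}\,\phi_\sigma\qquad(0/0=0).$$
The operator $\Pi$ is nonexpansive in both $\|\cdot\|_\infty$ and $\|\cdot\|_{1,\nu}$.

The functions we use can be evaluated only by simulation, so we must track what evaluation costs. Let $\|Y\|_{\psi}=\inf\{t>0:\mathbb E\exp(Y^2/t^2)\le \mathrm e\}$ be the sub-Gaussian norm.

**Definition 1.** A function $f$ has *price* $B$ if $\|f\|_\infty\le B$ and we possess the following routine. Given any $x$ and $\tau>0$, it makes at most $(B/\tau)^p$ calls starting from $x$ and returns $\widehat f_\tau(x)$ with $\|\widehat f_\tau(x)-f(x)\|_\psi\le\tau$. For $\tau\ge B$, it returns $0$ without making a call.

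## 3 The Algorithm

`RANDPLAN` maintains an approximation $v$ of $V^*$ and an error radius $s$. It looks for a correction $v+sf$ by iterating
$$Sf=\mathrm{clip}_1\Big(\frac{G(v+sf)-v}{s}\Big).$$
More than $H$ iterations are needed, and nesting that many simulations would be exponentially expensive. We therefore write each iterate as a sum of a few increments,
$$f_t=\sum_{j=0}^Lh_{t,j}.$$
The increment $h_{t,j}$ nests only $j+1$ applications of $S$. It is bounded by a threshold $\beta_j$ that decays geometrically in $j$.

**One pass.** Start with $h_{0,j}=g_{0,j}=0$. For $t=0,\dots,T-1$ and $0\le j\le L$, define
$$\begin{aligned}
W_{t,j}&=\sum_{i<j}h_{t,i}+\sum_{i=j}^Lg_{t,i},\\
D_{t+1,0}&=SW_{t,0},\qquad D_{t+1,j}=SW_{t,j}-SW_{t,j-1}\quad(j\ge1),\\
h_{t+1,j}&=\mathrm{clip}_{\beta_j}D_{t+1,j}.
\end{aligned}\tag{2}$$
Then fit a last layer $g_{t+1,j}$, with weights in $[-\beta_j,\beta_j]$, so that
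$$\|g_{t+1,j}-\Pi h_{t+1,j}\|_{1,\nu}\le\zeta\beta_j/k.\tag{3}$$
Here $\nu$ is a mixture of $k$ transition laws and $\zeta$ is a small constant. Only the fitted weights are stored. Given these weights, (2) defines exact functions, which we evaluate by simulation when needed.

**Exploration.** A *random action* is drawn by choosing $l\ge1$ with probability $1/(l(l+1))$ and then choosing a uniform element of $\mathcal U_{2^{-l}}$. Let $\bar P$ be the resulting transition kernel, and put
$$\xi=\sum_{t\ge1}2^{-t}\bar P^t(\cdot|x_0).$$
A draw from $\xi$ takes two calls on average.

**Parameters.** Let $K$ and $\Gamma$ be as in Lemmas 3 and 5 below. Define the constants
$$\Lambda=2^{10}K,\qquad J=1+\lceil9p/\eta\rceil,\qquad b=\Lambda^{-J},\qquad\zeta=b/100,\qquad\mathcal A=\mathcal U_\zeta,$$
the thresholds $\beta_{2i}=b^i$ and $\beta_{2i+1}=2b^i$, and
$$\bar k=\lfloor C/\zeta\rfloor,\qquad \bar m=1+\Big\lfloor\frac{|\mathcal A|\,\bar k\log(\bar k+1)}{4\zeta^2}\Big\rfloor=O(C\log2C).$$
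Let $Z=\Lambda^\ell$ be the least integer power of $\Lambda$ with $Z\ge32\Lambda\bar m^2H$. Put $L=2\ell$ and $T=\lceil JH\log Z\rceil$, so that $\gamma^T\le\beta_L=Z^{-J}$. Let $R$ be the least integer with $HZ^{-(J-1)R}\le\epsilon/4$. Finally, put
$$\theta_s=\Big(\frac{\epsilon}{20R\Gamma s}\Big)^p,\qquad \omega=\frac{\min\{1/\bar m,\ \zeta/\bar k\}}{2|\mathcal A|},\qquad n_0=\big\lceil3(2/\omega)^{\bar k}\big\rceil,\qquad\delta_0=\frac1{20n_0\bar k}.$$

---

**Algorithm 1** `TRAIN`$(\nu,k)$

Start with $v=0$, $s=H$ and no features. Repeat:

1. Carry out a pass (2)–(3).
2. Draw $\lceil\theta_s^{-1}\log(2(R+\bar m)/\delta_0)\rceil$ states from $\xi$. At each such state $x$, estimate $D_{t,j}(x)$ to within $\beta_j/4$, for all $2\le t\le T$ and all even $j$ with $2\le j\le L$. Call $(x,t,j)$ a *witness* if the estimate exceeds $3\beta_j/4$ in absolute value.
3. If there is a witness, choose one, record $x$, and append the feature $h_{t-2,j-2}/\beta_{j-2}$. Otherwise *accept* the pass: set $v\leftarrow v+sf_T$ and then $s\leftarrow sZ^{1-J}$.
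4. If $R$ passes have been accepted, return an estimate $\widehat Q$ of $u\mapsto r(x_0,u)+\gamma P_uv(x_0)$ with uniform error at most $\epsilon/2$.
5. If there are $\bar m$ features, give up and return a pair $(y,a)$. Here $a$ is uniform on $\mathcal A$. With probability $1/2$, $y$ is a uniformly chosen recorded state, and otherwise $y\sim\nu$.

---

**Algorithm 2** `RANDPLAN`

Make $n_0$ attempts of the following form, and output $0$ if none succeeds.

1. Let $z_1=(x_0,u_0)$ for an arbitrary action $u_0$.
2. For $k=1,\dots,\bar k$, run `TRAIN` afresh with $\nu=\frac1k\sum_{i\le k}P(\cdot|z_i)$. If it returns $\widehat Q$, output $\widehat Q$ and stop. Otherwise let $z_{k+1}$ be the returned pair.

---

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $\epsilon,\delta,\eta\in(0,1]$. There is a constant $c=c(A,d,\eta)$ for which the following is true. The pointwise median $\widehat Q$ of $O(\log(2/\delta))$ independent copies of* `RANDPLAN`*, each stopped at a fixed budget, uses at most*
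$$(2CH)^{\,cC\log(2C)}\;\epsilon^{-(d+2+\eta)}\,\log(2/\delta)$$
*calls. With probability at least $1-\delta$, it satisfies*
$$\sup_u|\widehat Q(u)-Q^*(x_0,u)|\le\epsilon .$$

**Theorem 2.** *Let $C\ge3$ be an integer, $H\ge C$ and $0<\epsilon\le H/48$. Let $\mathcal X=[0,1]$, and let $\mathcal U=[0,1]^d$, or $\mathcal U=\{0,1\}$ if $d=0$. Consider the MDPs that satisfy Assumptions 1–3 with $A=2^{d+1}$ and with $\mu$ equal to Lebesgue measure.*

*Suppose that, on each of them, a planner makes at most $N$ calls and, with probability at least $2/3$, returns $\widehat u$ with $Q^*(x_0,\widehat u)\ge V^*(x_0)-\epsilon$. Then*
$$N\ge c_d\,(H/C)^{C-2}\,(H/\epsilon)^{d+2},$$
*where $c_d>0$ depends only on $d$. This holds even if the planner knows $\mu$ and may make calls at arbitrary states.*

**Remark.** For fixed $C$ and $\epsilon$, the optimal degree in $H$ lies between $C+d$ and $cC\log(2C)$. For fixed $H\ge C$, the optimal exponent of $1/\epsilon$ is $d+2$.

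Theorem 1 also yields a policy. At each visited state, run the planner with accuracy $\epsilon/(4H)$ and failure probability $\epsilon/(2H^2)$, and play a maximizer of $\widehat Q$. The expected loss in $Q^*$ is at most $\epsilon/H$ per decision, so $\|V^\pi-V^*\|_\infty\le\epsilon$. This is a guarantee of the kind sought in [19], in the supremum norm and with no approximation term.

## 4 Theoretical Analysis

We first bound the cost of `TRAIN` and show that any estimate it returns is correct, whatever $\nu$ is. We then show that a run that gives up makes progress toward a better $\nu$.

### 4.1 Cost and error of one run

For a given pass, let
$$\mathcal B=\{x:|D_{t,j}(x)|>\beta_j\text{ for some }t,j\}$$
be the set where some increment is clipped. By (1) and (2), for $j\ge1$,
$$|D_{t+1,j}|\le\sup_u|P_u(h_{t,j-1}-g_{t,j-1})|\le2\beta_{j-1}.\tag{4}$$
Hence clipping never occurs when $j$ is odd or $t=1$. It does not occur at $j=0$ either, because $|Sf|\le1$. Step 2 of `TRAIN` examines all the remaining indices.

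Call a run of `TRAIN` *accurate* if:

- every fit satisfies (3);
- every estimate in steps 2 and 4 has the stated accuracy;
- in every pass with $\xi(\mathcal B)>\theta_s$, step 2 draws a state in $\mathcal B$.

**Evaluation cost.** One Bellman backup multiplies the price by a constant.

**Lemma 3.** *(a) Let $f_1,\dots,f_n$ have price $B$, and let $F:\mathbb R^n\to\mathbb R$ be $\lambda$-Lipschitz in the $\ell_1$ norm. Then $F(f_1,\dots,f_n)$ has price $|F(0)|+n^2\lambda B$.*

*(b) There is a constant $K=K(A,d,\eta)\ge2$ with the following property. If $f$ has price $B\ge1$, then for any $x$ and $\tau$, at most $(KB/\tau)^p$ calls produce $\widehat Q$ with*
$$\Big\|\sup_u\big|\widehat Q(u)-r(x,u)-\gamma P_uf(x)\big|\Big\|_\psi\le\tau.$$
*In particular, $Gf$ has price $KB$.*

An accepted pass then multiplies prices by $Z^3$ while dividing the radius by $Z^{J-1}$. A new feature multiplies prices by $Z^{J+3}$. This accounting gives the next lemma.

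**Lemma 4.** *For $k\le\bar k$,* `TRAIN` *can be implemented so that it is accurate with probability at least $1-\delta_0$ and makes at most $(2CH)^{O(C\log2C)}\epsilon^{-(d+2+\eta)}$ calls in expectation.*

**Propagation of errors.** For a measurable set $\mathcal B$, let $V_{\mathcal B}$ be the optimal value for the reward $1_{\mathcal B}$, so that $V_{\mathcal B}=1_{\mathcal B}+\gamma MV_{\mathcal B}$. Although $\xi$ uses very short random trajectories, it controls what any policy can reach over the whole horizon.

**Lemma 5.** *There is an explicit $\Gamma=(2CH)^{O(C)}$, with $\Gamma\ge1$, such that every measurable $\mathcal B$ satisfies*
$$MV_{\mathcal B}(x_0)\le\Gamma\,\xi(\mathcal B)^{1/p}.$$

**Lemma 6.** *If an accurate run returns $\widehat Q$, then $\sup_u|\widehat Q(u)-Q^*(x_0,u)|\le\epsilon$.*

### 4.2 Entropy increment

**Definition 2.** A pair $z$ is *covered* if the positive part of the measure $P(\cdot|z)-k\nu$ has mass at most $\zeta$. A state $y$ is *covered* if $(y,a)$ is covered for every $a\in\mathcal A$.

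Coverage is used only in the analysis. If most states are covered, a covered witness forces the code of the next state to become more informative about the current state. The total amount of this information is bounded, which limits the number of features.

**Lemma 7.** *Suppose that an accurate run with $k\le\bar k$ gives up. Then either some recorded state is uncovered, or the uncovered states have $\nu$-measure greater than $\zeta/k$.*

**Proof of Theorem 1.** Call a run *useful* if it returns an estimate or an uncovered pair. By Lemma 7 and step 5, an accurate run that gives up returns an uncovered pair with probability at least $\omega$. So, conditionally on the past, each run is useful with probability at least $(1-\delta_0)\omega\ge\omega/2$.

Consider the integral
$$\int\max_{i\le k}\frac{dP(\cdot|z_i)}{d\mu}\,d\mu .$$
It equals $1$ for $k=1$ and never exceeds $C$. The maximum is at most the density of $k\nu$, so appending an uncovered pair raises the integral by more than $\zeta$. Since $1+\bar k\zeta>C$, an attempt cannot produce $\bar k$ uncovered pairs. Each attempt therefore returns an estimate with probability at least $(\omega/2)^{\bar k}$. All $n_0$ attempts fail with probability at most $\mathrm e^{-3}<1/20$.

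The probability that some run is inaccurate is at most $n_0\bar k\delta_0=1/20$. We have $n_0\bar k=\exp(O(C\log2C))$, so by Lemma 4 the expected number of calls is at most $(2CH)^{O(C\log2C)}\epsilon^{-(d+2+\eta)}$. Stop a copy, with output $0$, when it reaches twenty times this bound. By Markov's inequality, this happens with probability at most $1/20$.

By Lemma 6, each copy is uniformly $\epsilon$-accurate with probability at least $17/20$. With probability at least $1-\delta$, a majority of the $O(\log(2/\delta))$ copies have this property, and then so does their pointwise median. ∎

## 5 A Hard Environment

Let $x_0=0$ and $n=C-2$. Divide $(0,1]$ into $n_c$ equal cells, where $n_c$ is a large multiple of $C$. Each cell has a hidden *type* in $\{\mathrm{dead},0,1,\dots,n\}$ and a hidden *key* in $\{0,1\}$. Each type is assigned to exactly $n_c/C$ cells.

A transition first selects a type and then selects a uniform point of that type. Hence $P(\cdot|x,u)\le C\mu$. Put $\lambda=n/(H-1)$ and $\alpha=6\epsilon/H\le1/8$. The types evolve as follows.

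- Type $0$ is the goal. It is absorbing and has reward $1$. All other rewards are $0$, and the dead type is also absorbing.
- A state of type $i\ge1$ survives with probability $u_1$ if its key is $1$, and with probability $1-u_1$ if its key is $0$. Here $u_1$ is the first coordinate of the action. On survival, the next type is $i-1$ with probability $\lambda$ and $i$ otherwise. Without survival, the next type is dead.
- From $x_0$, the next type is $n$ with probability $\vartheta(u)=\frac12+(\alpha-\|u-u^*\|_\infty)_+$, and dead otherwise.

The unknown action $u^*$ is one of $n_\alpha$ points whose open $\alpha$-balls are disjoint. We can take $n_\alpha\ge\max\{2,(4\alpha)^{-d}\}$. The rewards do not depend on the action, and $|P_uf-P_{u'}f|\le2\|u-u'\|_\infty\|f\|_\infty$, so Assumption 2 holds.

An optimal policy always survives. Since $\gamma\lambda=n/H$, the optimal value $V_i$ of type $i$ satisfies
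$$V_i=\frac{\gamma\lambda}{1-\gamma+\gamma\lambda}V_{i-1}=\frac n{n+1}V_{i-1},\qquad V_0=H.$$
Thus $\gamma V_n\ge 2H/(3\mathrm e)\ge H/5$. Since $Q^*(x_0,u)=\gamma V_n\vartheta(u)$, every $\epsilon$-optimal action lies in the open $\alpha$-ball around $u^*$.

A planner that does not know the keys fares much worse. A short path rarely advances through all $n$ stages, and a long path rarely survives. The appendix turns this into a proof of Theorem 2.

## 6 Conclusions

Under the structural assumptions of [19], planning needs no function class. Its complexity is polynomial in the horizon, with degree $\widetilde\Theta(C)$, and the exponent of the accuracy is the same as for a single decision.

The result concerns rates rather than practice: our constant $c$ is very large, and at least exponential in $d$. We leave open whether the factor $\log C$ can be removed, and how the degree must depend on the action space.

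## References

[1] A. Antos, R. Munos, C. Szepesvári. Fitted Q-iteration in continuous action-space MDPs. NIPS, 2007.

[2] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Appl. Math. Optim.* 91, 2025.

[3] D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

[4] D. Belomestny, J. Schoenmakers, V. Zorina. Weighted mesh algorithms for general Markov decision processes: convergence and tractability. *J. Complexity* 88, 2025.

[5] D. Bertsekas, D. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Trans. Automat. Control* 34, 1989.

[6] C. Foias, G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. *Rend. Sem. Mat. Univ. Padova* 39, 1967.

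[7] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[8] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[9] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49, 2002.

[10] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.

[11] J. Lee, A. Rakhsha, E. Ryu, A. Farahmand. Deflated dynamics value iteration. arXiv:2407.10454, 2024.

[12] I. Lev-Yehudi, V. Indelman. Graph sparse sampling: breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.

[13] G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.

[14] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

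[15] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR* 9, 2008.

[16] R. Parr, C. Painter-Wakefield, L. Li, M. Littman. Analyzing feature generation for value-function approximation. ICML, 2007.

[17] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

[18] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.

[19] H. Sharma, R. Jain, S. Hegde. Randomized policy learning for continuous state and action MDPs. arXiv:2006.04331, 2020.

[20] G. Shroff, H. Keller. Stabilization of unstable procedures: the recursive projection method. *SIAM J. Numer. Anal.* 30, 1993.

[21] S. Singh, T. Jaakkola, M. Jordan. Reinforcement learning with soft state aggregation. NIPS, 1994.

[22] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.

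[23] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.

[24] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[25] When does noise make optimal planning easier? arXiv:2612.32437, 2026.

## Appendix

We use the following standard facts about $\|\cdot\|_\psi$.

- It is a norm, $\mathbb E|Y|\le\|Y\|_\psi$, and $\mathbb P(|Y|>t\|Y\|_\psi)\le \mathrm e^{1-t^2}$.
- The centered average of $N$ i.i.d. variables of norm at most $\tau$ has norm $O(\tau/\sqrt N)$.
- The largest absolute value of $n$ variables of norm at most $\tau$ has norm $O(\tau\sqrt{\log2n})$.

### Proof of Lemma 3

(a) Evaluate each $f_i$ at accuracy $\tau/(n\lambda)$ and apply $F$. The error has norm at most $\tau$. The number of calls is at most $n(n\lambda B/\tau)^p\le(n^2\lambda B/\tau)^p$. The function is bounded by $|F(0)|+n\lambda B$.

(b) It suffices, for each $\tau$, to achieve error $O(\tau)$ with $O((B/\tau)^p)$ calls. If $\tau\ge B$, return $0$.

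Otherwise let $\tau_l=2^l\tau$, and let $n$ be the least index with $\tau_n\ge B$. Put $\bar f_l(y)=\mathbb E\widehat f_{\tau_l}(y)$. Then $\bar f_n=0$, $\|\bar f_0-f\|_\infty\le\tau$ and $\|\bar f_l-\bar f_{l+1}\|_\infty\le3\tau_l$. For $0\le l<n$, set
$$\rho_l=2^{-l}(l+1)^{-2},\qquad N_l=4^l(l+1)^5 .$$
For each $a\in\mathcal U_{\rho_l}$, let $Y_l(a)$ be the average of $N_l$ independent copies of $\widehat f_{\tau_l}(y)-\widehat f_{\tau_{l+1}}(y)$, where $y\sim P(\cdot|x,a)$. Each copy has norm at most $3\tau_l$ and mean $P_a(\bar f_l-\bar f_{l+1})(x)$. Return
$$\widehat Q(u)=r(x,[u]_{\tau/B})+\gamma\sum_{l<n}Y_l([u]_{\rho_l}).$$

Since $\log(2|\mathcal U_{\rho_l}|)=O(l+1)$, the largest sampling error at level $l$ has norm
$$O\big(\tau_l\sqrt{(l+1)/N_l}\big)=O\big(\tau(l+1)^{-2}\big).$$
Rounding the action at that level adds at most $3\tau_l\rho_l=3\tau(l+1)^{-2}$. The reward error and the bias of $\bar f_0$ are each at most $\tau$. Summing over the levels gives total error $O(\tau)$.

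The number of calls is at most
$$A(B/\tau)^d+\sum_{l<n}A\rho_l^{-d}N_l\cdot3(B/\tau_l)^p .$$
This is $O((B/\tau)^p)$, because $\sum_l(l+1)^{2d+5}2^{l(d+2-p)}$ converges. ∎

### Proof of Lemma 4

*Prices within a pass.* Suppose that, at the start of a pass, $v$ has price $B\ge H$ and every feature has price $B/s$. This holds initially with $B=H$. Note that $B/s\ge1$.

Let $f$ have price $B'\ge B/s$. By Lemma 3, $v+sf$ has price $4sB'$, the function $G(v+sf)$ has price $4KsB'$, and $Sf$ has price $16KB'$.

Since $\sum_j\beta_j\le4$, every sum $\sum_{i\ge j}g_{t,i}$ is a last layer with weights in $[-4,4]$. As a function of the features, each clipped to $[-1,1]$, it is $4$-Lipschitz in the $\ell_1$ norm. It therefore has price $B_0=8\bar m^2B/s$.

We claim that $\sum_{i<j}h_{t,i}$ has price $\Lambda^jB_0$ for all $t$. This is trivial for $j=0$. Suppose it holds up to $j$. Then:

- $W_{t,j}$ has price $4\Lambda^jB_0$, and so does $W_{t,j-1}$ if $j\ge1$;
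- their images under $S$ have price $64K\Lambda^jB_0$;
- $D_{t+1,j}$ and $h_{t+1,j}$ have price $256K\Lambda^jB_0$;
- $\sum_{i\le j}h_{t+1,i}$ has price $1024K\Lambda^jB_0=\Lambda^{j+1}B_0$.

This proves the claim. Hence $f_T$ and all the $D_{t,j}$ and $h_{t,j}$ have price
$$\Lambda^{L+1}B_0=8\Lambda\bar m^2Z^2B/s\le Z^3B/(4s).$$

*Prices across passes.* It follows that $v+sf_T$ has price $Z^3B$. Since $\beta_j\ge Z^{-J}$, the functions $D_{t,j}/\beta_j$ and $h_{t,j}/\beta_j$ have price $Z^{J+3}B/s$. So the hypothesis on prices is preserved if we multiply $B$ by $Z^3$ after an accepted pass and by $Z^{J+3}$ after any other pass. Put
$$B_*=HZ^{3R+(J+3)(\bar m+1)}.$$
Throughout the run, $v$ has price $B_*$, and all features and normalized increments have price $B_*/s$. These bounds hold whether or not the run is accurate.

We have $Z=(2CH)^{O(1)}$ and $Z^{(J-1)(R-1)}<4H/\epsilon$. Therefore
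$$B_*\le(2CH)^{O(C\log2C)}\epsilon^{-3/(J-1)}.\tag{5}$$

*Fitting.* Let $h=h_{t,j}/\beta_j$ and $\tau=\zeta/(4k2^m)$. For each $\sigma$, estimate $a_\sigma=\nu(\phi_\sigma)$ and $c_\sigma=\nu(\phi_\sigma h)$ to within $\tau$. Choose $w_\sigma\in[-1,1]$ to minimize $|\widehat a_\sigma w-\widehat c_\sigma|$. The true ratio $c_\sigma/a_\sigma$ achieves at most $2\tau$, so $|a_\sigma w_\sigma-c_\sigma|\le4\tau$. Summing over $\sigma$ shows that $g_{t,j}=\beta_j\sum_\sigma w_\sigma\phi_\sigma$ satisfies (3).

By Lemma 3(a), $\phi_\sigma$ and $\phi_\sigma h$ have price $O(\bar m^2B_*/s)$. To estimate either mean with failure probability $\delta_1$, average its routine, at accuracy $\tau/2$, over $O(\tau^{-2}\log(2/\delta_1))$ draws from $\nu$. Every pass has $s>\epsilon/4$. One fit therefore takes $2^{O(\bar m)}(B_*/\epsilon)^p\log(2/\delta_1)$ calls.

*Testing.* One estimate in step 2, with failure probability $\delta_1$, takes $O\big((B_*/s)^p\log^{p/2}(2/\delta_1)\big)$ calls. The number of test states is $(20R\Gamma s/\epsilon)^p$ up to a logarithmic factor, so $s$ cancels in the total. The estimate in step 4 takes $O\big((B_*/\epsilon)^p\log^{p/2}(2/\delta_1)\big)$ calls, by Lemma 3(b).

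*Total.* There are at most $R+\bar m$ passes. The probability that some pass with $\xi(\mathcal B)>\theta_s$ draws no state of $\mathcal B$ is at most $\delta_0/2$. Let $\delta_1$ be $\delta_0/2$ divided by the largest possible number of estimates. Then the run is accurate with probability at least $1-\delta_0$.

The quantities $R$, $L$, $T/H$ and $\log(2/\delta_1)$ are bounded by a polynomial in $C$ and $\log(2H/\epsilon)$. Up to such a polynomial, the expected number of calls is at most $2^{O(\bar m)}H(\Gamma B_*/\epsilon)^p$. The lemma follows from (5), the bound on $\Gamma$, and
$$p+\frac{3p}{J-1}\le d+2+\frac{2\eta}3 .\qquad∎$$

### Proof of Lemma 5

*Short trajectories.* Put $q_0=d+5/4$ and $q=d+3/2$. Suppose that $P(Y|x,u)=a>0$ for some set $Y$, and choose $l$ with $a/4<2^{-l}\le a/2$. The action $[u]_{2^{-l}}$ reaches $Y$ with probability at least $a/2$. Hence
$$\bar P(Y|x)\ge\frac{(a/2)(a/4)^d}{A\,l(l+1)}\ge c_0a^{q_0}$$
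for a constant $c_0=c_0(A,d)>0$.

Let $w\ge0$ be bounded, and put $\bar w=(\bar Pw^q(x))^{1/q}$. Apply the last inequality to the sets $\{w>\tau\}$ and use Markov's inequality. Since $q>q_0$,
$$P_uw(x)\le\int_0^\infty\min\big\{1,\ c_0^{-1/q_0}(\bar w/\tau)^{q/q_0}\big\}\,d\tau\le K'\bar w$$
for a constant $K'\ge1$. By induction, $M^t1_{\mathcal B}\le K'^t(\bar P^t1_{\mathcal B})^{1/q}$. With $\kappa=2K'$, this gives
$$M^t1_{\mathcal B}(x_0)\le\kappa^t\xi(\mathcal B)^{1/q}\qquad(t\ge1).$$

Fix a first action $u$ and a stationary policy, and let $\mathsf P$ be the transition operator of that policy. For complex $|z|<1$, define
$$\Psi(z)=\sum_{t\ge0}z^tP_u\mathsf P^t1_{\mathcal B}(x_0).$$
Stationary policies approximate $V_{\mathcal B}$ uniformly, so it suffices to bound $\Psi(\gamma)$. So far we have shown that
$$|\Psi(z)|\le2\kappa\,\xi(\mathcal B)^{1/q}\qquad\text{for }|z|\le1/(2\kappa).\tag{6}$$

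*Analytic continuation.* Choose the constant $\varrho>1$ so that $\log\varrho/\log(2\kappa\varrho)=q/p$. Regard $\mathsf P$ as an operator on the complex space $L_2(\mu)$.

A probability density bounded by $C$ has squared $L_2(\mu)$ norm at most $C$. Hence every power $\mathsf P^t$ with $t\ge1$ has Hilbert–Schmidt norm at most $\sqrt C$. In particular, $I-z\mathsf P$ is invertible for $|z|<1$, and $\|(I-\gamma\mathsf P)^{-1}\|\le\sqrt CH$. The singular value decomposition gives $\mathsf P=\mathsf P_1+\mathsf P_2$ with
$$\operatorname{rank}\mathsf P_1\le n:=\lfloor4C\varrho^2\rfloor,\qquad\|\mathsf P_1\|\le\sqrt C,\qquad\|\mathsf P_2\|\le1/(2\varrho).$$

Let $\mathsf N_z=(I-z\mathsf P_2)^{-1}$. It is analytic for $|z|<2\varrho$ and has norm at most $2$ for $|z|\le\varrho$. Let $\mathsf Y$ be the rank-one operator $w\mapsto P_uw(x_0)\,1_{\mathcal B}$, whose norm is at most $\sqrt C$. Define the analytic functions
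$$\Delta_0(z)=\det(I-z\mathsf N_z\mathsf P_1),\qquad\Delta_1(z)=\det(I-z\mathsf N_z\mathsf P_1+\mathsf N_z\mathsf Y).$$
A finite-rank operator $\mathsf X$ satisfies $|\det(I+\mathsf X)|\le(1+\|\mathsf X\|)^{\operatorname{rank}\mathsf X}$. So, on $|z|\le\varrho$, both functions are bounded by
$$\Gamma_0=(1+4\varrho\sqrt C)^{n+1}.$$

Now $I-z\mathsf N_z\mathsf P_1=\mathsf N_z(I-z\mathsf P)$. For $|z|<1$, it follows that
$$\Delta_1(z)=\Delta_0(z)\det\big(I+(I-z\mathsf P)^{-1}\mathsf Y\big)=\Delta_0(z)\big(1+\Psi(z)\big).$$
The same identity at $z=\gamma$ gives
$$\frac1{|\Delta_0(\gamma)|}=\big|\det\big(I+\gamma(I-\gamma\mathsf P)^{-1}\mathsf P_1\big)\big|\le(1+CH)^n.$$

Thus $|\Delta_1-\Delta_0|\le2\Gamma_0$ on $|z|=\varrho$. By (6), $|\Delta_1-\Delta_0|\le2\kappa\Gamma_0\xi(\mathcal B)^{1/q}$ on $|z|=1/(2\kappa)$. Hadamard's three-circles theorem states that the logarithm of the maximum modulus is convex in the logarithm of the radius. By the choice of $\varrho$ and the maximum principle,
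$$|\Delta_1-\Delta_0|\le2\kappa\Gamma_0\,\xi(\mathcal B)^{1/p}\qquad\text{on }|z|\le1.$$
Evaluating at $\gamma$ and dividing by $|\Delta_0(\gamma)|$ proves the lemma with $\Gamma=2\kappa\Gamma_0(1+CH)^n$. ∎

### Proof of Lemma 6

Let $s_i$ and $\mathcal B_i$ be the radius and the clipping set of the $i$-th accepted pass. Put $E=5\sum_is_iV_{\mathcal B_i}$, where the sum runs over the passes accepted so far. Then $E\ge0$ and $\gamma ME\le E$. We show by induction on the accepted passes that
$$|v-V^*|\le s+E.\tag{7}$$
This holds initially, because $v=0$ and $s=H$.

Consider a pass that starts from (7), and let $f^\circ=(V^*-v)/s$. For real numbers $a$ and $a'$,
$$|\mathrm{clip}_1(a)-a'|\le\max\{|a-a'|,\ (|a'|-1)_+\}.$$
Together with (1) and (7), this gives, for every bounded $f$,
$$|Sf-f^\circ|\le\max\{\gamma M|f-f^\circ|,\ E/s\}.\tag{8}$$

Outside $\mathcal B$, the increments telescope to $f_{t+1}=SW_{t,L}$. Moreover,
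$$\|f_t-W_{t,L}\|_\infty=\|h_{t,L}-g_{t,L}\|_\infty\le2\beta_L .$$
On $\mathcal B$, we use $|f_{t+1}|\le4$ and $|Sf_t|\le1$. Hence
$$|f_{t+1}-Sf_t|\le2\beta_L+5\cdot1_{\mathcal B}.\tag{9}$$

We claim that
$$|f_t-f^\circ|\le\gamma^t+2H\beta_L+E/s+5V_{\mathcal B}.$$
For $t=0$ this follows from (7). If it holds at time $t$, then (8) gives
$$|Sf_t-f^\circ|\le\gamma^{t+1}+2\gamma H\beta_L+E/s+5\gamma MV_{\mathcal B}.$$
Adding (9) proves it at time $t+1$.

Since $\gamma^T+2H\beta_L\le3HZ^{-J}\le Z^{1-J}$, the claim at $t=T$ shows that (7) still holds after the pass is accepted.

In an accurate run, every test state in $\mathcal B$ produces a witness. So every accepted pass has $\xi(\mathcal B_i)\le\theta_{s_i}$. By Lemma 5, at the end of the run,
$$ME(x_0)\le5\sum_{i=1}^Rs_i\Gamma\theta_{s_i}^{1/p}=\epsilon/4 .$$
The final radius is at most $\epsilon/4$. Thus $|P_u(v-V^*)(x_0)|\le\epsilon/2$ for every $u$, and step 4 adds at most $\epsilon/2$. ∎

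### Proof of Lemma 7

Suppose that every recorded state is covered and that the uncovered states have $\nu$-measure at most $\zeta/k$. We show that the run cannot reach $\bar m$ features.

*Truncation.* For a pair $z$, define the probability measure
$$\widetilde P_z=P(\cdot|z)\wedge k\nu+\big(P(\cdot|z)-k\nu\big)_+(\mathcal X)\,\nu .$$
It satisfies $\widetilde P_z\le(k+1)\nu$, so
$$|\widetilde P_z(w)|\le2k\|w\|_{1,\nu}.\tag{10}$$
If $z$ is covered, then $\widetilde P_z$ is within $2\zeta$ of $P(\cdot|z)$ in the $\ell_1$ norm. Rounding the action to $\mathcal A$ costs a further $\zeta$. So, for every covered state $y$,
$$\sup_u|P_uw(y)|\le\max_{a\in\mathcal A}|\widetilde P_{y,a}(w)|+3\zeta\|w\|_\infty.\tag{11}$$

*The potential.* For a probability measure $\chi\le(k+1)\nu$, let
$$I(\chi)=\sum_\sigma\chi(\phi_\sigma)\log\frac{\chi(\phi_\sigma)}{\nu(\phi_\sigma)}\in[0,\log(k+1)].$$
This is the relative entropy between the laws of the code under $\chi$ and under $\nu$. Put
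$$\Phi=\sum_{a\in\mathcal A}\int I(\widetilde P_{y,a})\,\nu(dy),\qquad\text{so that}\qquad 0\le\Phi\le|\mathcal A|\log(k+1).$$

Appending a feature $e$ adds one bit to the code. Given the old code $\sigma$, this bit has mean $\chi(e|\sigma):=\chi(\phi_\sigma e)/\chi(\phi_\sigma)$ under $\chi$, and mean $\nu(e|\sigma)$ under $\nu$. By the chain rule, Pinsker's inequality and Jensen's inequality, $I(\chi)$ increases by at least
$$\frac12\sum_\sigma\chi(\phi_\sigma)\big(\chi(e|\sigma)-\nu(e|\sigma)\big)^2\ge\frac12\,\chi(e-\Pi e)^2 .$$
Here $\Pi$ is formed from the old features. Consequently $\Phi$ increases by at least $\nu(\varphi^2)/2$, where
$$\varphi(y)=\max_{a\in\mathcal A}|\widetilde P_{y,a}(e-\Pi e)| .$$

*A witness raises the potential.* Let $(x,t,j)$ be the chosen witness, and put $\beta=\beta_{j-2}$. Define
$$e=\frac{h_{t-2,j-2}}\beta,\qquad e'=\frac{g_{t-2,j-2}}\beta,\qquad f=\frac{h_{t-1,j-1}}\beta,\qquad f'=\frac{g_{t-1,j-1}}\beta .$$
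The new feature is $e$. We have $|e|,|e'|\le1$ and $|f|,|f'|\le2$. By (3),
$$\|e'-\Pi e\|_{1,\nu}\le\zeta/k,\qquad\|f'-\Pi f\|_{1,\nu}\le2\zeta/k.$$

For a covered state $y$, inequalities (4), (11) and (10) give
$$|f(y)|\le\sup_u|P_u(e-e')(y)|\le\varphi(y)+2\zeta+6\zeta\le9\zeta+\frac{\varphi(y)^2}{4\zeta}.$$
Split $f=f^{(1)}+f^{(2)}$ with $f^{(2)}=\mathrm{clip}_{9\zeta}f$. Using $|f|\le2$ on the uncovered states, we obtain
$$\|f^{(1)}\|_{1,\nu}\le\frac{\nu(\varphi^2)}{4\zeta}+\frac{2\zeta}k.$$
The operator $\Pi$ is nonexpansive in both norms. By (10), every pair $z$ therefore satisfies
$$|\widetilde P_z(f-f')|\le4\zeta+18\zeta+4k\|f^{(1)}\|_{1,\nu}\le30\zeta+\frac{k\,\nu(\varphi^2)}\zeta .$$
The three terms in the middle come from $\Pi f-f'$, from $f^{(2)}-\Pi f^{(2)}$ and from $f^{(1)}-\Pi f^{(1)}$.

The run is accurate, so $|D_{t,j}(x)|>\beta_j/2=50\zeta\beta$. Since $x$ is covered and $\|f-f'\|_\infty\le4$, inequalities (4) and (11) give
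$$50\zeta<\sup_u|P_u(f-f')(x)|\le42\zeta+\frac{k\,\nu(\varphi^2)}\zeta .$$
Hence $\nu(\varphi^2)>8\zeta^2/k$, and the new feature raises $\Phi$ by more than $4\zeta^2/k$.

Accepted passes do not change $\Phi$. After $\bar m$ features we would have $\Phi>4\zeta^2\bar m/k>|\mathcal A|\log(k+1)$, which is impossible. ∎

### Proof of Theorem 2

Use the environment of Section 5, with a uniformly random balanced assignment of types and independent fair keys.

*Removing collisions.* Call a cell *touched* once the planner has made a call there or a transition has landed there. At most $2N$ cells are touched. Condition on the history and on the labels of the touched cells. The other cells then still carry a uniform arrangement of the remaining types, with independent fair keys.

Each call can therefore be coupled, except with probability $O(NC/n_c)$, with a call in the following idealized experiment.

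- Every transition lands at a uniform point of the untouched cells. The cell it lands in receives the selected type and a fresh fair key.
- An untouched cell at which the planner makes a call receives a uniform type and a fresh fair key.

The total coupling error tends to zero as $n_c\to\infty$. It thus suffices to bound the success probability in the idealized experiment, uniformly in $n_c$.

In that experiment, the locations of the cells carry no information. We tell the planner whether each cell is a goal as soon as it is touched, which determines all rewards. The touched cells form a forest. Each root is either a successor of $x_0$ or a cell named by the planner. Given the planner's choices, different trees are independent.

*Information in one call.* We compare each alternative $u^*$ with the null model $\vartheta\equiv1/2$. In three cases, the law of the next observation does not depend on $\vartheta$:

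- The call is at $x_0$, whose successor is never a goal.
- The call is in a tree whose root was named by the planner.
- The call is in a tree grown from a successor of $x_0$ that already contains a goal. The root is then known to have type $n$.

In the remaining case, the tree contains no goal, and its root was generated from $x_0$ by some action $u$. The planner's choices contribute the same factor to the likelihood under every labelling. So, in computing conditional probabilities, we may treat the shape of the tree and its actions as fixed.

Condition on the root having type $n$. Let $a$ be the probability that this fixed tree contains no goal. Let $a'\le a$ be the probability that, in addition, the new cell is a goal.

Suppose that the new cell has depth $l$. For the second event to occur, the path to it must survive $l$ times and make its $n$-th advance at the last step. The keys along the path are independent, so each survival has probability $1/2$, whatever the action. Hence $a'=0$ if $l<n$, and otherwise
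$$a'\le2^{-l}\binom{l-1}{n-1}\lambda^n\le\frac{\lambda^n}2 .$$

A dead root never produces a goal. With $\vartheta=\vartheta(u)$, the conditional probability that the new cell is a goal is therefore
$$m_\vartheta=\frac{\vartheta a'}{1-\vartheta+\vartheta a}=\frac{a'}{a+(1-\vartheta)/\vartheta}.$$
For $\vartheta\in[\frac12,\frac12+\alpha]$, we have $\frac12\le1-4\alpha\le(1-\vartheta)/\vartheta\le1$. It follows that
$$m_{1/2}\le m_\vartheta\le(1+8\alpha)m_{1/2},\qquad m_\vartheta\le\tfrac12,\qquad m_{1/2}\le\lambda^n/2 .$$
If $a'=0$, the two laws of the observation agree. Otherwise,
$$\mathrm{KL}\big(\mathrm{Ber}(m_{1/2})\,\|\,\mathrm{Ber}(m_\vartheta)\big)\le\frac{(m_\vartheta-m_{1/2})^2}{m_\vartheta(1-m_\vartheta)}\le64\alpha^2\lambda^n .$$

*Conclusion.* This divergence vanishes unless $u$ lies in the ball around $u^*$, and the balls are disjoint. Let $\mathbb P_0$ and $\mathbb P_{u^*}$ be the laws of the history under the null model and under the alternative $u^*$. By the chain rule,
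$$\sum_{u^*}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{u^*})\le64\alpha^2\lambda^nN .$$

A successful planner must return an action in the ball around $u^*$. By Pinsker's and Jensen's inequalities, its success probability, averaged over $u^*$, is at most
$$\frac1{n_\alpha}+\sqrt{\frac{32\alpha^2\lambda^nN}{n_\alpha}} .$$
Letting $n_c\to\infty$ shows that this expression is at least $2/3$. Since $n_\alpha\ge2$,
$$N\ge\frac{n_\alpha}{1152\,\alpha^2\lambda^n}.$$
Finally, $n_\alpha\ge(4\alpha)^{-d}$, $\alpha=6\epsilon/H$, $n=C-2$ and $1/\lambda=(H-1)/(C-2)\ge H/C$. Substituting these gives the theorem. ∎
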